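# Leaf Ordering for Trees of Bounded Degree: Optimal in Subcubic Time, Near-Optimal in Quadratic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** A hierarchical clustering is often displayed with its leaves arranged to maximize the total similarity of neighbors. For a tree with $n$ leaves and at most $k$ children per node, the known algorithms take $O(4^kn^3)$ time in $O(kn^2)$ space, or $O(2^kn^3)$ time in $O(2^kn^2)$ space. Whether the cubic bound can be lowered was left open even for binary trees.

**Results:** We find an optimal ordering in $O(2^kn^\mu)$ time, where $\mu>2$ is any exponent achieved for the $(\max,+)$ matrix product. With recent algorithms for that product, this is $O(2^kn^{2.9995})$ for polynomially bounded integer similarities, and truly subcubic in $n$ for real similarities on a real RAM. A variant takes $O(4^kn^{(3+\mu)/2})$ time in $O(n^2\log k)$ space. For nonnegative similarities, an elementary algorithm comes within a factor $1-\varepsilon$ of the optimum in $O((4/\varepsilon)^kn^2)$ time. Finally, we reduce maximum-weight triangle on $N$ vertices to ordering a binary tree with $O(N)$ leaves. An exact quadratic algorithm would therefore also find triangles in quadratic time.

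## 1 Introduction

A clustering tree determines which items belong together, but it does not determine the order in which they are drawn. The children of every node can be permuted freely, and the choice affects which patterns are visible. The optimal leaf ordering problem asks for the choice that maximizes the sum of the similarities of adjacent leaves.

Bar-Joseph, Demaine, Gifford, Srebro, Hamel and Jaakkola [5] solved this problem in $O(n^3)$ time for binary trees, and in $O(4^kn^3)$ time and $O(kn^2)$ space for $k$-ary trees. They noted the gap between $n^3$ and the trivial lower bound $n^2$, and asked whether the running time can be improved. In this paper we give three results on this question.

First, we reduce the ordering of a tree of any shape to $(\max,+)$ matrix products, with no loss in the exponent. Let $\mu>2$ be an exponent for that product. One can take $\mu=2.9995$ for polynomially bounded integers [2], and some $\mu<3$ for reals [10]. Table 1 lists the resulting bounds. Each of the two earlier algorithms is improved by a polynomial factor in time, with no increase in space. When the similarities are integers between $0$ and $W$, we also obtain time $2^kWn^{2.372}$, up to factors polynomial in $k$ and $\log(nW)$.

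| Algorithm | Time | Space |
|---|---|---|
| Bar-Joseph et al. [5] | $O(4^kn^3)$ | $O(kn^2)$ |
| Burkard et al. [9] | $O(2^kn^3)$ | $O(2^kn^2)$ |
| Theorem 2.4(a) | $O(2^kn^\mu)$ | $O(2^kn^2+n^\mu)$ |
| Theorem 2.4(b) | $O(2^kn^{(3+\mu)/2})$ | $O(n^2+2^kn^{3/2})$ |
| Theorem 2.4(c) | $O(4^kn^{(3+\mu)/2})$ | $O(n^2\log k)$ |

Table 1: Exact algorithms for $k$-ary trees. All are deterministic.

Second, we reach the $n^2$ bound at an arbitrarily small loss in score. For fixed $k$ and $\varepsilon$ and nonnegative similarities, we find a $(1-\varepsilon)$-optimal ordering in $O(n^2)$ time, which is linear in the size of the input. For a binary tree and correlation coefficients, $O(n^2/\varepsilon)$ time brings the average similarity of adjacent leaves within $\varepsilon$ of the best possible. These algorithms use no fast matrix multiplication.

Third, we explain why the exact algorithm involves matrix products. Ordering a binary tree is at least as hard as finding a maximum-weight triangle. With similarities in $\{0,1\}$ it is at least as hard as detecting a triangle.

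Our results are asymptotic, and we report no experiments. We do not lower the factor $2^k$ of [9].

Section 2 presents the exact algorithms, Section 3 the approximation scheme, and Section 4 the reduction from triangles. Section 5 lists what remains open. The Appendix treats the variant with small space.

### 1.1 Related work

The table of best scores for each pair of end leaves was used by Bar-Joseph, Gifford and Jaakkola [6] in an $O(n^4)$ algorithm for binary trees. Burkard, Deineko and Woeginger [9] obtained $O(2^kn^3)$ time for the more general PQ-trees. They use dynamic programming over sets of children, in the manner of Bellman [7] and Held and Karp [13]. The halving of the children in [5] parallels the method of Gurevich and Shelah [12]. We reuse both recurrences.

Faster algorithms are known in special cases. Brandes [8] orders binary trees of height $\log_2 n+O(1)$ in $O(n^2\log n)$ time. Our hard instances have height below $2\log_2 n$. Deineko and Tiskin [11] give a quadratic algorithm, for bounded degree, for the related double-tree shortcutting problem, and note that it does not improve the bound for PQ-trees. A tree with one internal node gives the traveling salesman path problem, for which randomized subexponential time has recently been obtained [14]. We know of no earlier truly subcubic algorithm, quadratic approximation scheme, or reduction from triangles for arbitrary binary trees.

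The first truly subcubic $(\max,+)$ product is due to Alman and Vassilevska Williams [2]. Later improvements, such as [15], can be substituted into our bounds. Stoian [17] observed that the Held–Karp recurrence can be evaluated with such products. Substituting a fast product into the recurrence of [5] is not enough, since on a path-like tree that recurrence performs about $n$ successive matrix–vector products. We avoid this by separating heavy and light children, as in [16].

Our approximation scheme combines Baker's shifting idea [4] with a coloring of the tree that forces all tables to have short factorizations. Our reduction uses the reflected Gray code as a gadget.

## 2 Optimal ordering in subcubic time

In this section we show that all tables of the dynamic program are supported on narrow strips of total area $O(n^2)$. We then evaluate the dynamic program by multiplying with these strips.

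### 2.1 Problem statement

Let $T$ be a rooted tree with $n\ge2$ leaves in which every internal node has between $2$ and $k$ children. Let $S$ be a symmetric matrix of similarities between leaves. We write $T(v)$ for the subtree at $v$ and also for its set of leaves, $n_v$ for the number of these leaves, and $C(v)$ for the set of children of $v$. A pair of leaves **meets at** its lowest common ancestor. In particular, $(i,i)$ meets at $i$.

An **ordering** of $T(v)$ is a list of its leaves obtained by permuting the children of its internal nodes. The leaves under any one node form a contiguous **block** of the list. The **score** of an ordering is the sum of $S$ over its adjacent pairs. Let $D(v)$ be the best score for $T(v)$, and $D(T)$ the best score at the root. The goal is an ordering of score $D(T)$.

Let $M_v(i,j)$ be the best score of an ordering of $T(v)$ that begins with $i$ and ends with $j$, or $-\infty$ if there is none. Orderings can be reversed, so $M_v$ is symmetric. The entry $M_v(i,j)$ is finite exactly when $(i,j)$ meets at $v$. Hence all these tables fit in one $n\times n$ array. A second array, filled in $O(n^2)$ time, records where each pair meets.

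For matrices with entries in $\mathbb R\cup\{-\infty\}$, let $\oplus$ be the entrywise maximum, and let
$$(A\otimes B)(i,j)=\max_x\,\bigl(A(i,x)+B(x,j)\bigr).$$
The identity $I$ has $0$ on the diagonal and $-\infty$ elsewhere. Matrices are padded with $-\infty$ when necessary.

We call $\mu\in(2,3]$ a **product exponent** if $\otimes$ on $m\times m$ matrices can be computed deterministically in $O(m^\mu)$ time. We use this notion in two models.

- In the *integer model*, similarities are integers of absolute value $n^{O(1)}$, and the product algorithm must handle integers of absolute value $m^{O(1)}$. All-pairs shortest paths in directed $m$-vertex graphs with such weights can be computed deterministically in $O(m^{2.9995})$ time [2].
- In the *real model*, we work on a real RAM. All-pairs shortest paths with real weights can be computed deterministically in $O(m^{3-\delta})$ time for a constant $\delta>0$ [10].

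After negating and shifting the entries, a product is a shortest paths computation in a graph with three layers. Thus both models have a product exponent below $3$.

### 2.2 Multiplying by thin matrices

For each internal node $v$, choose a child $h(v)$ with the most leaves. Define
$$L(v)=T(v)\setminus T(h(v)),\qquad B(v)=L(v)\cup L(h(v)),$$
where $L(u)=\{u\}$ for a leaf $u$. Put $\ell_v=|L(v)|$ and $b_v=|B(v)|$. Every pair that meets at $v$ has a member in $L(v)$.

**Lemma 2.1** *The sum of $n_vb_v$ over the internal nodes is at most $3n^2$.*

**Proof:** Each leaf under an internal node $v$ meets at least $\ell_v$ other leaves at $v$, because the child containing it is no larger than $h(v)$. So at least $n_v\ell_v$ ordered pairs meet at $v$, and this also holds when $v$ is a leaf. Therefore $\sum_v n_v\ell_v\le n^2$. For internal $v$ and $h=h(v)$,
$$n_vb_v=n_v\ell_v+(n_h+\ell_v)\ell_h\le 2n_v\ell_v+n_h\ell_h .$$
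Summing proves the lemma, since each node is $h(v)$ for at most one $v$. ■

Call a square matrix indexed by $T(v)$ **thin** if every finite entry has its row or its column in $B(v)$. We need two such matrices. The first is $S_v$, which agrees with $S$ on pairs that meet at $v$ and is $-\infty$ elsewhere. The second is the block diagonal matrix
$$N_v=\bigoplus_{c\in C(v)}M_c .$$
It is thin because finite entries of $M_{h(v)}$ have an index in $L(h(v))$, while the other children lie inside $L(v)$.

Fix a parameter $s\in\{n,\lceil\sqrt n\rceil\}$, and put
$$\rho=ns^{\mu-3},\qquad \beta_v=\min\{b_v,s\}.$$

**Lemma 2.2** *Let $Q$ be thin at $v$, and let $A$ have $r$ rows and columns indexed by $T(v)$. In the integer model, assume that their finite entries have absolute value $n^{O(1)}$.*

*(i) $A\otimes Q$ can be computed directly in $O(rn_vb_v)$ time.*

*(ii) If $r\le\beta_v$, it can be computed in $O(\rho n_v\beta_v)$ time and $O(n_v\beta_v+s^\mu)$ working space.*

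**Proof:** The finite entries of $Q$ lie in a strip of $b_v$ rows and a strip of $b_v$ columns. Multiplying $A$ by each strip and taking the maximum proves (i).

For (ii), note that $\rho\ge n^{\mu-2}$. So the direct method suffices if $b_v\le n^{\mu-2}$. Otherwise, cut the strips into $O(n_vb_v/\beta_v^2)$ square blocks of order $\beta_v$. Multiply the matching part of $A$ by each block, one at a time, with the fast algorithm. Here $\beta_v\ge\min\{n^{\mu-2},\sqrt n\}$, so entries polynomial in $n$ are polynomial in $\beta_v$.

The time is $O(n_v\beta_v\cdot b_v\beta_v^{\mu-3})$, and it remains to check that $b_v\beta_v^{\mu-3}\le\rho$. If $\beta_v=s$, this follows from $b_v\le n$. If $\beta_v=b_v$, it follows from $b_v^{\mu-2}\le s^{\mu-2}\le\rho$. One block product uses $O(s^\mu)$ space, since it takes no more time than that. ■

### 2.3 Ordering k-ary trees

Fix an internal node $v$. For a nonempty set $X\subseteq C(v)$, consider all concatenations, in any order, of one ordering of each subtree in $X$. Let $P_X(i,j)$ be the best score of such a concatenation from $i$ to $j$. Then $P_X$ is symmetric, $P_{\{c\}}=M_c$, and $P_{C(v)}=M_v$.

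Put $Q_\emptyset=I$, and $Q_X=P_X\otimes S_v$ for nonempty $X$. Distinguishing cases by the last child gives
$$P_X=\bigoplus_{c\in X}Q_{X\setminus\{c\}}\otimes M_c. \tag{1}$$
A **sweep** of a matrix $A$ at $v$ is the computation of $A\otimes P_X$ for all nonempty $X\subseteq C(v)$.

**Lemma 2.3** *Suppose the tables of the children of $v$ are known and $A$ has $r$ rows. A sweep of $A$ needs $O(2^k)$ products of an $r$-row matrix by a thin matrix, and $O(2^krn_v)$ further time and space.*

**Proof:** Process the sets $X$ so that each comes after its subsets, starting from $A\otimes Q_\emptyset=A$. Form a matrix $G_X$ as follows. For each $c\in X$, its columns in $T(c)$ are copied from $A\otimes Q_{X\setminus\{c\}}$. Its other columns are $-\infty$. Since $M_c$ is finite only within $T(c)\times T(c)$, equation (1) gives
$$A\otimes P_X=G_X\otimes N_v,\qquad A\otimes Q_X=(A\otimes P_X)\otimes S_v .$$
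Each set thus costs two products and $O(rn_v)$ copying. ■

**Theorem 2.4** *Let $\mu$ be a product exponent in the integer or the real model. In that model, an optimal ordering of a $k$-ary tree can be found deterministically within each of the following bounds:*

*(a) $O(2^kn^\mu)$ time and $O(2^kn^2+n^\mu)$ space;*

*(b) $O(2^kn^{(3+\mu)/2})$ time and $O(n^2+2^kn^{3/2})$ space;*

*(c) $O(4^kn^{(3+\mu)/2})$ time and $O(n^2\log k)$ space.*

**Proof:** We prove (a) and (b) here, and (c) in the Appendix.

Compute the tables from the leaves upward. By symmetry, $M_v$ is determined by its rows in $L(v)$. Split the corresponding rows of $I$ into at most $2b_v/\beta_v$ batches of at most $\beta_v$ rows, and sweep the batches one after another. Every finite number that occurs is a sum of at most $n$ similarities, so Lemma 2.2(ii) applies. Node $v$ costs $O(2^k\rho n_vb_v)$ time.

By Lemma 2.1, the total time is $O(2^k\rho n^2)$. The space is $O(n^2+2^ksn+s^\mu)$. Taking $s=n$ gives the bounds in (a), and taking $s=\lceil\sqrt n\rceil$ gives those in (b).

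To recover an ordering, start with a largest entry of the root table. Given a node $v$ and its end leaves $i,j$, sweep the single row $i$ of $I$ using direct products, and record where each maximum is attained. Tracing back from column $j$ gives the order of the children and the end leaves of each. Then continue in the children. Each node is handled once, so the recovery takes $O(2^kn^2)$ time by Lemma 2.1, and $O(2^kn)$ extra space. ■

Sweeping one row at a time with direct products gives an elementary version of the algorithm. It takes $O(2^kn^3)$ time and $O(n^2+2^kn)$ space.

### 2.4 Similarities of bounded precision

Let $\omega\in(2,3]$ be an exponent achieved for ordinary matrix multiplication, for example $2.372$ [1]. If the finite entries of two $m\times m$ matrices are integers of absolute value at most $R$, then $\otimes$ takes $O(Rm^\omega)$ time, up to factors polylogarithmic in $Rm$ [3]. Scores can be as large as $n$ times the largest similarity, but only a short range of them matters.

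**Theorem 2.5** *If the similarities lie in $\{0,\dots,W\}$ with $W\ge1$, an optimal ordering can be found in $\tilde O(2^kWn^\omega)$ time. Here $\tilde O$ hides factors polynomial in $k$ and $\log(nW)$.*

**Proof:** Fix an optimal ordering $\phi$. The block of any node $v$ in $\phi$ has score at least $D(v)-2W$. Otherwise we could replace it by an optimal ordering of $T(v)$. This would gain more than $2W$ inside the block and lose at most $W$ at each end.

Run the algorithm with the following change. After computing a table, replace by $-\infty$ every entry that is more than $2W$ below its maximum. The tables remain symmetric. Every finite entry is still the score of an ordering with the given ends, so the maximum at $v$ is at most $D(v)$.

By induction from the leaves, the entry at the ends of the block of $v$ in $\phi$ is at least the score of that block. It is therefore never discarded. Hence the maximum at the root is $D(T)$, and the recovery works as before.

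Before the sweep at $v$, subtract from each child's table its maximum. Afterwards, add the sum of these maxima to the result. All finite numbers in the sweep then lie in $[-2kW,kW]$. Use a single batch and blocks of order $b_v$. Each product by a thin matrix consists of $O(n_v/b_v)$ block products, so it costs $\tilde O(Wn_vb_v\,n^{\omega-2})$. Lemmas 2.1 and 2.3 finish the proof. ■

## 3 Near-optimal ordering in quadratic time

In this section we ignore a small part of the objective and solve the remaining problem exactly. If the similarities across a node are zero, the two ends of its block can be chosen almost independently. We first show that this helps at nearby ancestors too. We then show that such nodes can be placed near every node at little cost.

### 3.1 Tables with short factorizations

**Lemma 3.1** *Let $Z$ be a set of internal nodes such that $S$ is zero on every pair that meets in $Z$. Suppose every node has a descendant at distance at most $p$, possibly itself, that is a leaf or belongs to $Z$. Then an optimal ordering can be found in $O(2^{(k-1)(p+1)}n^2)$ time.*

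**Proof:** Let $\kappa=2^{k-1}$, and let $\delta(v)\le p$ be the distance from $v$ to its nearest descendant that is a leaf or in $Z$. From the leaves upward, we compute $M_v$ together with a factorization
$$M_v=U_v^{\mathsf T}\otimes V_v ,$$
where $U_v$ and $V_v$ have $r_v\le\kappa^{\delta(v)+1}$ rows. There are three cases.

*The node $v$ is a leaf.* Take $U_v=V_v=(0)$.

*The node $v$ is in $Z$.* For a child $c$ and a leaf $i\in T(c)$, let $g(i)=\max_xM_c(i,x)-D(c)$. Let $E=\sum_{c\in C(v)}D(c)$. The adjacencies between children contribute nothing. So for $i$ and $j$ in different children,
$$M_v(i,j)=E+g(i)+g(j).$$
Use one row for each child $c$. Set $U_v(c,i)=g(i)$ for $i\in T(c)$, set $V_v(c,j)=E+g(j)$ for $j\notin T(c)$, and set all other entries to $-\infty$. There are at most $k\le\kappa$ rows. The values $g$ and $E$ come from one scan of the thin matrix $N_v$.

*Otherwise,* choose a child $c$ with $\delta(c)=\delta(v)-1$. In any ordering, the other children split into the set $X$ before $c$ and the set $Y$ after it. Taking the maximum over the at most $\kappa$ splits, we get
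$$M_v=\bigoplus_{(X,Y)}Q_X\otimes M_c\otimes Q_Y^{\mathsf T}
=\bigoplus_{(X,Y)}\bigl(U_c\otimes Q_X^{\mathsf T}\bigr)^{\mathsf T}\otimes\bigl(V_c\otimes Q_Y^{\mathsf T}\bigr).$$
Let $U_v$ be the matrices $U_c\otimes Q_X^{\mathsf T}$ stacked vertically. Let $V_v$ be the matrices $V_c\otimes Q_Y^{\mathsf T}$ stacked in the same order of splits. This is a factorization with $r_v\le\kappa r_c\le\kappa^{\delta(v)+1}$.

We have $Q_\emptyset^{\mathsf T}=I$, and $Q_X^{\mathsf T}=S_v\otimes P_X$ for nonempty $X$. So the required matrices are obtained by sweeping $U_c\otimes S_v$ and $V_c\otimes S_v$. With direct products, this takes $O(2^kr_cn_vb_v)=O(\kappa^{p+1}n_vb_v)$ time.

In each case, the rows of $M_v$ in $L(v)$ are computed from the factors in $O(r_v\ell_vn_v)$ time, and symmetry gives the rest of the table. By Lemma 2.1 the total is $O(\kappa^{p+1}n^2)$. An ordering is recovered in $O(2^kn^2)$ time, as in Theorem 2.4. ■

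With $Z=\emptyset$, the lemma is an exact result. A binary tree in which every node has a leaf at most $p$ levels below it can be ordered optimally in $O(2^pn^2)$ time.

### 3.2 Choosing the nodes to ignore

Ignoring every $p$-th level would lose a fraction $1/p$ of the score, and the running time would be exponential in $1/\varepsilon$. The coloring below loses only a fraction $2^{-p}$.

**Theorem 3.2** *Let $0<\varepsilon<1$. For a $k$-ary tree, the following can be found deterministically.*

*(a) If $S$ is nonnegative, an ordering of score at least $(1-\varepsilon)D(T)$, in $O((4/\varepsilon)^kn^2)$ time.*

*(b) If the similarities lie in an interval of length $\Delta$, an ordering of score at least $D(T)-\varepsilon\Delta(n-1)$, in $O((4/\varepsilon)^{k-1}n^2)$ time.*

**Proof:** Let $p=\lceil\log_2(1/\varepsilon)\rceil$, so that $1/\varepsilon\le2^p<2/\varepsilon$. At each internal node, mark the edge to one child with $0$ and the edges to the other children with $1$. For a word $w\in\{0,1\}^p$, let $Z_w$ be the set of internal nodes of depth at least $p$ whose path from the root ends with the marks $w$. These $2^p$ sets are disjoint.

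From any node, walk downward along edges marked with the successive letters of $w$. This is possible until a leaf is reached, because every internal node has edges of both marks. Within $p$ steps, the walk reaches a leaf or a node of $Z_w$.

Let $S^w$ be $S$ with zeros on the pairs that meet in $Z_w$. By Lemma 3.1, an optimal ordering $\phi_w$ for $S^w$ can be found in time
$$O\bigl(2^{(k-1)(p+1)}n^2\bigr)=O\bigl((4/\varepsilon)^{k-1}n^2\bigr).$$
Let $\phi$ be optimal for $S$, and let $\lambda_w$ be the total similarity of its adjacent pairs that meet in $Z_w$. If $S\ge0$, then $S\ge S^w$. Writing $\sigma$ and $\sigma^w$ for scores under $S$ and $S^w$, we have
$$\sigma(\phi_w)\ge\sigma^w(\phi_w)\ge\sigma^w(\phi)=D(T)-\lambda_w. \tag{2}$$

For (a), compute $\phi_w$ for every $w$ and return the best. The sets $Z_w$ are disjoint, so $\sum_w\lambda_w\le D(T)$. Hence some $w$ has $\lambda_w\le\varepsilon D(T)$, and (2) applies.

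For (b), first shift the similarities into $[0,\Delta]$. This changes all scores by the same amount. In every ordering, exactly $|C(v)|-1$ adjacent pairs meet at an internal node $v$, and these numbers sum to $n-1$. Choose $w$ to minimize $\sum_{v\in Z_w}(|C(v)|-1)$. Then $\lambda_w\le\Delta(n-1)/2^p\le\varepsilon\Delta(n-1)$. By (2), this single $\phi_w$ suffices. ■

The dependence on $n$ in (a) is optimal for deterministic algorithms. Run such an algorithm on the zero matrix, and suppose some pair is neither read nor adjacent in the output. Giving that pair similarity $1$ makes the optimum $1$, while the output still scores $0$. So all but $n-1$ pairs must be read.

## 4 A reduction from triangles

In this section we encode a triangle problem in a binary tree. We need two gadgets. One carries a vertex from one end of a block to the other. The second forces the two ends of a block to carry the same vertex.

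Throughout, certain pairs of leaves are declared **good**. An ordering is good if all its adjacent pairs are good.

### 4.1 Carrying a label across a block

A **cube** is a complete binary tree whose leaves are the binary strings of some length $m\ge1$ and whose nodes are their prefixes. Two of its leaves form a good pair if they differ in exactly one position.

**Lemma 4.1** *Each leaf of a cube begins exactly one good ordering of the cube. That ordering ends at the leaf obtained by flipping the first bit.*

**Proof:** We use induction on $m$. The case $m=1$ is immediate. For $m>1$, write the starting leaf as $\alpha u$, where $\alpha$ is a bit. Let $u'$ be $u$ with its first bit flipped.

The ordering first lists the half of the cube with first bit $\alpha$. By induction, it does so in a unique way and ends at $\alpha u'$. The only good partner of $\alpha u'$ in the other half is $\bar\alpha u'$. By induction again, the second half is listed in a unique way and ends at $\bar\alpha u$. ■

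Identify the strings $u$ of length $m-1$ with any set of $2^{m-1}$ **labels**. Write $u^-$ for the leaf $0u$ and $u^+$ for the leaf $1u$. The good orderings of a cube are then exactly those running from $u^-$ to $u^+$ or back, with one in each direction for each label $u$.

### 4.2 Closing the triangle

Let $H$ be a tripartite graph with parts $V_1,V_2,V_3$ of $N=2^d$ vertices each, and with edge weights in $[0,W]$. An arbitrary graph can be put in this form by taking three copies of its vertices, adding isolated vertices, and shifting the weights.

**Theorem 4.2** *In $O(N^2)$ time one can construct a binary tree $T$ with $n=16N-2$ leaves and height less than $2\log_2n$, together with similarities in $[0,4W+1]$, with the following property. Let $K=3W+1$. If $H$ has no triangle, then $D(T)<K(n-1)$. Otherwise, $D(T)-K(n-1)$ is the maximum weight of a triangle. The similarities are integers if $W$ and the weights are.*

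**Proof:** Write $[d]=\{1,\dots,d\}$, and identify $V_1$ with the subsets of $[d]$.

*The tree.* Take four cubes $F_1,F_2,F_3,F_4$ with label sets $V_1,V_2,V_3,V_1$. For each $t\in[d+2]$, take a cube $G_t$ whose labels are the $2^{d+2-t}$ subsets of $[d+2]$ with minimum $t$. Each nonempty subset of $[d+2]$ is thus a label of exactly one $G_t$. Define
$$R_0=((F_1,F_2),(F_3,F_4)),\qquad R_t=(R_{t-1},G_t),\qquad T=R_{d+2},$$
where parentheses denote a new node with the two given subtrees. There are $8N+2(4N-1)=16N-2$ leaves. The height is $2d+5<2\log_2n$.

*The similarities.* Besides the good pairs inside the cubes, declare the following pairs good:

1. For $a=1,2,3$, the leaf $u^+$ of $F_a$ and the leaf $v^-$ of $F_{a+1}$, whenever $uv$ is an edge of $H$.
2. The leaf $x^-$ of $F_1$ and the leaf $(x\cup\{d+1\})^-$, for each $x\in V_1$.
3. The leaf $x^+$ of $F_4$ and the leaf $(([d]\setminus x)\cup\{d+2\})^-$, for each $x\in V_1$.
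4. The leaves $X^+$ and $(X\setminus\{\min X\})^-$, for each $X\subseteq[d+2]$ with $|X|\ge2$.

A pair of type 1 has similarity $K$ plus the weight of its edge. All other good pairs have similarity $K$, and the remaining pairs have similarity $0$.

Two disjoint blocks are adjacent in at most one place, so any ordering contains at most three adjacent pairs of type 1. An ordering that is not good therefore scores at most $K(n-2)+3W<K(n-1)$. It remains to match good orderings with triangles.

*A good ordering gives a triangle.* Within the block of $R_0$, the only good pairs between different cubes are of type 1. After reversing the ordering if necessary, the cubes therefore appear as $F_1,F_2,F_3,F_4$. By Lemma 4.1, the block has the form
$$x^-\cdots x^+\quad y^-\cdots y^+\quad z^-\cdots z^+\quad x'^-\cdots x'^+,$$
where $xy$, $yz$ and $zx'$ are edges of $H$. Put
$$X=x\cup\{d+1\},\qquad Y=([d]\setminus x')\cup\{d+2\}.$$

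Read the ordering outward from the left end of this block. The only good partner of $x^-$ outside $F_1$ is $X^-$. So the next cube, if there is one, is $G_{\min X}$, and it is read from $X^-$ to $X^+$. The only possible good partner of $X^+$ outside its cube is $(X\setminus\{\min X\})^-$, and so on. Thus the indices of the cubes to the left of $R_0$ form an initial segment of $X$, taken in increasing order. In the same way, the indices to the right form an initial segment of $Y$.

Every cube $G_t$ appears exactly once. Since $d+1\notin Y$, the cube $G_{d+1}$ is on the left. As $d+1=\max X$, the left segment is all of $X$. Likewise $d+2\notin X$, so the right segment is all of $Y$. Hence $X$ and $Y$ partition $[d+2]$, which means that $x=x'$. So $xyz$ is a triangle, and the score is $K(n-1)$ plus its weight.

*A triangle gives a good ordering.* Given a triangle $xyz$, arrange $R_0$ as displayed above with $x'=x$, and define $X$ and $Y$ as before. They partition $[d+2]$. For $t\in X$, place $G_t$ to the left of $R_{t-1}$ and use the label $X\cap\{t,\dots,d+2\}$. For $t\in Y$, place it to the right and use the label $Y\cap\{t,\dots,d+2\}$. Orient each $G_t$ so that the minus leaf of its label faces $R_0$. This ordering is good, and its score is $K(n-1)$ plus the weight of $xyz$. ■

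**Corollary 4.3** *Let $\gamma\ge2$, and suppose binary trees can be ordered optimally in $O(n^\gamma)$ time.*

*(a) If this holds for similarities in $\{0,1\}$, then a triangle in an $N$-vertex graph can be detected in $O(N^\gamma)$ time.*

*(b) If it holds in the integer model, then a maximum-weight triangle with polynomially bounded integer weights can be found in $O(N^\gamma)$ time. Moreover, $\otimes$ in that model can be computed in $O(m^{2+\gamma/3}\log m)$ time.*

**Proof:** Apply Theorem 4.2, with $W=0$ for (a). For the last claim, Vassilevska Williams and Williams [18] show that detecting negative triangles in time $f(N)$, with $f(N)/N$ nondecreasing, gives a product algorithm with time $O(m^2f(m^{1/3})\log R)$ for integer entries bounded by $R$. ■

Thus, for fixed $k$ and $W$, an exponent in Theorem 2.5 below that of matrix multiplication would also beat matrix multiplication for triangle detection. Also, with $\varepsilon=1/n$, Theorem 3.2(b) is exact on similarities in $\{0,1\}$. Improving its binary bound from $O(n^2/\varepsilon)$ to $O(n^2/\varepsilon^{1-\delta})$, for $0<\delta\le1$, would therefore detect triangles in $O(N^{3-\delta})$ time.

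The reduction persists when $T$ is required to be the average linkage tree of $S$. Let $\Lambda=4W+2$, and add $\Lambda\cdot\mathrm{depth}(v)$ to the similarity of every pair that meets at an internal node $v$. Exactly one adjacent pair meets at each such node, so all scores change by the same amount. Two disjoint subtrees that meet at $v$ now have average similarity in $[\Lambda\,\mathrm{depth}(v),\Lambda(\mathrm{depth}(v)+1))$. By induction, each step of average linkage merges the two children of a deepest node not yet formed, and so it builds $T$.

## 5 Summary and future work

For fixed $k$, optimal leaf ordering takes no more time than the bound $O(n^\mu)$ for one $(\max,+)$ product, and so it is truly subcubic. Already for binary trees, it is at least as hard as maximum-weight triangle. With nonnegative similarities, any fixed relative error can be achieved in quadratic time.

Three questions remain. The first is whether the exponent of leaf ordering equals that of the triangle problem, that of the product, or both, since the reduction of [18] does not preserve exponents. The second is whether the factor $2^k$ can be lowered while the dependence on $n$ stays polynomial. The third is whether a quadratic approximation scheme exists in which the power of $1/\varepsilon$ does not depend on $k$.

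## References

[1] J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu, and R. Zhou. More asymmetry yields faster matrix multiplication. In *SODA*, 2025.

[2] J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

[3] N. Alon, Z. Galil, and O. Margalit. On the exponent of the all pairs shortest path problem. *Journal of Computer and System Sciences*, 54:255–262, 1997.

[4] B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. *Journal of the ACM*, 41:153–180, 1994.

[5] Z. Bar-Joseph, E. D. Demaine, D. K. Gifford, N. Srebro, A. M. Hamel, and T. S. Jaakkola. K-ary clustering with optimal leaf ordering for gene expression data. *Bioinformatics*, 19:1070–1078, 2003.

[6] Z. Bar-Joseph, D. K. Gifford, and T. S. Jaakkola. Fast optimal leaf ordering for hierarchical clustering. *Bioinformatics*, 17:S22–S29, 2001.

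[7] R. Bellman. Dynamic programming treatment of the travelling salesman problem. *Journal of the ACM*, 9:61–63, 1962.

[8] U. Brandes. Optimal leaf ordering of complete binary trees. *Journal of Discrete Algorithms*, 5:546–552, 2007.

[9] R. E. Burkard, V. G. Deineko, and G. J. Woeginger. The travelling salesman and the PQ-tree. *Mathematics of Operations Research*, 24:262–272, 1999.

[10] T. M. Chan, R. Itakura, Z. Ma, and Y. Yu. 3SUM made simpler (without matrix multiplication), $k$-SUM hypothesis refuted for odd $k$, and real 3SUM/APSP derandomized. arXiv:2610.42012, 2026.

[11] V. Deineko and A. Tiskin. Fast minimum-weight double-tree shortcutting for Metric TSP: Is the best one good enough? arXiv:0710.0318.

[12] Y. Gurevich and S. Shelah. Expected computation time for Hamiltonian path problem. *SIAM Journal on Computing*, 16:486–502, 1987.

[13] M. Held and R. M. Karp. A dynamic programming approach to sequencing problems. *Journal of SIAM*, 10:196–210, 1962.

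[14] A. Jabal Ameli, N. Mohrin, J. Nederlof, and S. Wang. A subexponential-time algorithm for the traveling salesperson problem. arXiv:2612.27184, 2026.

[15] B. Saha and C. Ye. Simple, faster (min,+) matrix multiplication and APSP. arXiv:2610.20297, 2026.

[16] D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. *Journal of Computer and System Sciences*, 26:362–391, 1983.

[17] M. Stoian. TSP escapes the $O(2^nn^2)$ curse. arXiv:2405.03018, 2024.

[18] V. Vassilevska Williams and R. R. Williams. Subcubic equivalences between path, matrix, and triangle problems. *Journal of the ACM*, 65(5), 2018.

## 6 Appendix

Here we prove Theorem 2.4(c). Set $s=\lceil\sqrt n\rceil$, so that $\rho\le n^{(\mu-1)/2}$. At a node $v$, replace the sweep by the halving recurrence of [5]. For $|X|\ge2$,
$$P_X=\bigoplus_{\substack{Y\subset X\\ |Y|=\lfloor|X|/2\rfloor}}P_Y\otimes S_v\otimes P_{X\setminus Y}. \tag{3}$$

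Every $P_X$ is thin. For a single child this was shown in Section 2.2. For $|X|\ge2$, the two end leaves lie in different children, so one of them is in $L(v)$. Since $P_X$ is also symmetric, it suffices to compute its rows in $B(v)$.

Evaluate (3) recursively, one set $Y$ at a time. Keep only the running maximum and the two current subresults. Given the subresults, the rows in $B(v)$ of one term are computed in at most $2b_v/\beta_v$ batches, with two products per batch. By Lemma 2.2(ii), one term costs $O(\rho n_vb_v)$ time.

The number of terms evaluated for $|X|=m$ satisfies $t(1)=0$ and
$$t(m)=\binom{m}{\lfloor m/2\rfloor}\bigl(1+t(\lfloor m/2\rfloor)+t(\lceil m/2\rceil)\bigr).$$

**Lemma 6.1** $t(m)=O(4^m)$.

**Proof:** Choose $c\ge1$ so that $t(m)\le c\,4^m$ for all $m<16$. For $m\ge16$, the binomial coefficient is at most $2^m/\sqrt m$. By induction,
$$t(m)\le\frac{2^m}{\sqrt m}\bigl(1+c\,2^m+2c\,2^m\bigr)\le\frac{4c\,4^m}{\sqrt m}\le c\,4^m. \qquad ■$$

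By Lemma 2.1, all tables are computed in $O(4^k\rho n^2)=O(4^kn^{(3+\mu)/2})$ time. The recursion has depth $O(\log k)$ and holds a constant number of matrices at each level. The products need $O(n^{3/2})$ working space. The total space is therefore $O(n^2\log k)$.

To recover an ordering of $X$ with ends $i,j$, evaluate (3) again. For each $Y$, scan the finite entries of $S_v$ for the pair $(x,y)$ maximizing
$$P_Y(i,x)+S_v(x,y)+P_{X\setminus Y}(y,j).$$
This takes $O(n_vb_v)$ time per set $Y$. Then recurse on the two halves of the best split, with ends $i,x$ and $y,j$. Since $t(m)\ge2\bigl(t(\lfloor m/2\rfloor)+t(\lceil m/2\rceil)\bigr)$, induction shows that at most $2t(m)$ terms are evaluated in all. This determines the order and the end leaves of the children of $v$. Doing so once at every node stays within the same time and space bounds. ■
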